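**ORACLE BAND SELECTION FOR SAMPLE AUTOCOVARIANCE MATRICES OF NONLINEAR PROCESSES**

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how to choose the band of a banded sample autocovariance matrix from one realization, a problem that Wu and Pourahmadi (2009) left open for nonlinear processes. We assume only that the physical dependence measures of order four are summable. For the maximum row sum loss, in which the problem was posed, we construct a selector whose loss matches that of the best band in hindsight with leading constant one. For the operator norm, a second selector comes within a factor 19. In that norm no estimator can guarantee a factor below 2, even for Gaussian processes with exponentially decaying autocovariances. The order four is sharp: under any lower order, every estimator loses a power of the sample size to the best band on some process. Consequences for the inverse matrix and for prediction are given.

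*Key words and phrases:* Band selection, covariance matrix, deconvolution, oracle inequality, short-range dependence, stationary process.

## 1. Introduction

Let $X_1,\ldots,X_n$ be observations from a mean-zero stationary process with autocovariances $\gamma_k$, and let $\Sigma_n=(\gamma_{i-j})_{1\le i,j\le n}$. Write $\rho$ for the operator norm and put $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}X_tX_{t+|k|}$. Wu and Pourahmadi (2009) showed that $\hat\Sigma_n=(\hat\gamma_{i-j})$ is inconsistent in this norm, whereas
$$\hat\Sigma_{n,l}=(\hat\gamma_{i-j}\mathbf 1_{|i-j|\le l})_{1\le i,j\le n}\tag{1.1}$$
is consistent for many nonlinear processes if $l$ grows suitably. The accuracy of (1.1) can be measured by
$$L_1(l)=\|\hat\Sigma_{n,l}-\Sigma_n\|_{(1,1)}\quad\text{or}\quad L_2(l)=\rho(\hat\Sigma_{n,l}-\Sigma_n),\tag{1.2}$$
where $\|\cdot\|_{(1,1)}$ is the largest absolute row sum. They defined the oracle band as the minimizer of $\mathrm EL_1(l)$ and examined a subsampling estimate of it by simulation. They left band selection for nonlinear processes open, and suggested that a rule based on second-order characteristics might not suffice.

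Later work has mostly concerned rates. Xiao and Wu (2012) found the order of $L_2(l)$ for deterministic bands, assuming more than four moments and polynomially decaying dependence. Cai, Ren and Zhou (2013) obtained minimax rates for Gaussian data. McMurry and Politis (2010) used the correlogram rule of Politis (2003), and Bickel and Gel (2011) used cross-validation. The closest result that we know is due to Huang, Ing and Tsay (2026), whose selector attains minimax rates in operator norm over decay classes. It assumes exponential concentration of all quadratic forms, which they verify for sub-Gaussian linear processes, and its penalty must exceed a constant that depends on the unknown distribution.

We seek a selector that competes with the best band for each individual process. The model for such a result is Shibata's (1980) efficiency theorem for AIC. Jirak and Köstenberger (2024) extended that theorem to nonlinear processes with more than eight moments and polynomially decaying dependence. These results concern a quadratic loss, whose risk has a nearly unbiased estimate. No such estimate is at hand for the losses in (1.2).

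We prove an efficiency theorem for $L_1$ under the short-range dependence condition of Wu and Pourahmadi with moment order four. For $L_2$ we obtain the same conclusion up to an absolute factor, and show that some factor is unavoidable. Both selectors are functions of the sample autocovariances alone, and neither involves a constant that depends on the process. With a moment order below four, neither conclusion can hold.

Section 2 gives the selectors and their oracle inequalities. Section 3 applies them to prediction, and Section 4 contains the lower bounds. All limits are taken for a fixed process as $n\to\infty$.

## 2. Main Results

Let $\varepsilon_i,\varepsilon_i'$, $i\in\mathbb Z$, be iid random elements, and let
$$X_t=g(\ldots,\varepsilon_{t-1},\varepsilon_t),\qquad \mathrm EX_t=0,\quad\gamma_0>0.\tag{2.1}$$
For a function $U$ of the innovations, $U^{(i)}$ denotes its value when $\varepsilon_i$ is replaced by $\varepsilon_i'$. The physical dependence measures of Wu (2005) are $\delta_\alpha(k)=\|X_k-X_k^{(0)}\|_\alpha$, where $\|\cdot\|_\alpha$ is the $\mathcal L^\alpha$ norm. They vanish for $k<0$. Put $\Delta_\alpha=\Delta_\alpha(X)=\sum_k\delta_\alpha(k)$. Throughout Sections 2 and 3 we assume
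$$\Delta_4<\infty.\tag{2.2}$$

**Example 1.** Let $\varepsilon_0\in\mathcal L^4$. After centering, (2.2) holds for any Lipschitz function of $\sum_{k\ge0}a_k\varepsilon_{t-k}$ with $\sum|a_k|<\infty$. It also holds for the model $X_t=\phi|X_{t-1}|+\varepsilon_t$, $|\phi|<1$, simulated by Wu and Pourahmadi, since there $\delta_4(k)=O(|\phi|^k)$.

Let $\mathrm E_i=\mathrm E(\cdot\mid\varepsilon_j,\,j\le i)$ and $\mathcal P_i=\mathrm E_i-\mathrm E_{i-1}$, so that $\mathcal P_iU=\mathrm E_i(U-U^{(i)})$. Expanding in these projections gives $\|X_0\|_4\le\Delta_4$. It also gives $\sum_k|\mathrm EX_0Y_k|\le\Delta_4(X)\Delta_4(Y)$ for a second centered process $Y$ driven by the same innovations. Define
$$f(\theta)=\sum_{k\in\mathbb Z}\gamma_ke^{\mathrm ik\theta},\qquad F=\max_\theta f(\theta),\qquad\tau^2=\sum_{k\in\mathbb Z}\gamma_k^2.$$
We call $f$ the symbol of the process. The notation $U_n\le V_n+O_p(n^{-1/2})$ means that $\sqrt n(U_n-V_n)_+$ is tight. Constants $C$ are absolute unless we say otherwise.

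We use four standard tools.

(a) By Bernstein's inequality, a trigonometric polynomial of degree at most $m$ attains at least the fraction $1-\pi/K$ of its maximum modulus on any grid of $Km$ equally spaced points.

(b) For $r\in\{2,4\}$ and functions $U_1,\ldots,U_p$ of the innovations,
$$\Big\|\max_j|U_j-\mathrm EU_j|\Big\|_r^2\le C\log(2p)\sum_i\Big\|\max_j|\mathcal P_iU_j|\Big\|_r^2.\tag{2.3}$$
This follows from Theorem 4.1 of Pinelis (1994), applied in $\ell^q$ with $q=2\vee\log p$. Since $\sum_i\{\sum_{t\in J}\delta_4(t-i)\}^2\le|J|\Delta_4^2$, we obtain, for every integer interval $J$,
$$\Big\|\sum_{t\in J}(X_tY_{t+k}-\mathrm EX_tY_{t+k})\Big\|_2\le C|J|^{1/2}\Delta_4(X)\Delta_4(Y),\tag{2.4}$$
$$\Big\|\max_\theta\Big|\sum_{t\in J}X_te^{\mathrm it\theta}\Big|\Big\|_4^2\le C|J|\log(2|J|)\Delta_4^2.\tag{2.5}$$

(c) Let $U_t\ge0$ be finitely many functions of the innovations, and suppose that each innovation enters at most $q$ of them. Then (Finner (1992))
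$$\mathrm E\prod_tU_t^{1/q}\le\prod_t(\mathrm EU_t)^{1/q}.\tag{2.6}$$

(d) Call a process *simple* if it is a bounded, centered function of $\varepsilon_{t-q+1},\ldots,\varepsilon_t$ for some $q$. There are simple processes $Y$ with $\Delta_4(Y)\le\Delta_4(X)$ and $\Delta_4(X-Y)$ arbitrarily small. To construct one, clip $\mathrm E(X_t\mid\varepsilon_{t-q+1},\ldots,\varepsilon_t)$ at $\pm q$ and center it. This does not increase the dependence measures. Those of $X-Y$ are at most $2\min\{\delta_4(k),\|X_0-Y_0\|_4\}$, so dominated convergence applies as $q\to\infty$. The values of $F$ and $\tau$ for $Y$ then converge to those for $X$.

### 2.1. The maximum row sum loss

Let $N=\lfloor\sqrt n\rfloor$ and $\hat\tau^2=\sum_{|k|\le N}\hat\gamma_k^2$, and let $Z$ be standard normal. Retaining lag $k$ costs $|\hat\gamma_k-\gamma_k|$ and saves $|\gamma_k|$. At large lags the average cost is about $\tau\{2/(\pi n)\}^{1/2}$. The individual savings cannot be estimated accurately enough, but their average can be recovered by deconvolution.

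For $1\le l\le N$ and a distribution $G$ with finite mean, put
$$\mathcal D_l(G)=\int\bigg|\frac1l\sum_{k=1}^l\Big|\frac{\sqrt n\hat\gamma_k}{\hat\tau}-a\Big|-\int\mathrm E|x+Z-a|\,dG(x)\bigg|\frac{da}{1+a^2}.$$
This is convex in $G$. Let $\hat G_l$ minimize it to within $1/n$; a measurable choice can be made from a countable dense family. Set $\hat C_1(0)=0$ and
$$\hat C_1(l)=l\Big\{\sqrt{2/\pi}-\int|x|\,d\hat G_l(x)\Big\},\qquad\hat l_1=\arg\min_{0\le l\le N}\hat C_1(l).\tag{2.7}$$
If $\hat\tau=0$, take $\hat l_1=0$. Minimum distance estimation of a mixing distribution goes back to Robbins (1964). Estimation of the $\ell^1$ norm of a Gaussian mean was studied by Lepski, Nemirovski and Spokoiny (1999) and by Cai and Low (2011). The minimum distance form suits our setting because (2.2) supplies no rate of normal approximation with which to tune a deconvolution kernel.

Two lemmas prepare the analysis of (2.7). The first shows that averages over lags concentrate at a polynomial rate, however slowly the series in (2.2) converges.

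**Lemma 1.** *For $1\le l<n$ and real $b_1,\ldots,b_l$,*
$$\operatorname{var}\Big(\frac1l\sum_{k=1}^l|\sqrt n\hat\gamma_k-b_k|\Big)\le C\Delta_4^4\,l^{-1/2}\log(2l).$$

**Proof.** Let $x_t=X_t\mathbf 1_{1\le t\le n}$, $D_{it}=x_t-x_t^{(i)}$ and $U=\sum_{k\le l}|n\hat\gamma_k-\sqrt nb_k|$. Let $c_k$ be the sign of $\sqrt n\hat\gamma_k-b_k$, and put $u_t=\sum_{k=1}^lc_k(x_{t+k}+x_{t-k})$. Then
$$U-U^{(i)}\le n\sum_{k=1}^lc_k(\hat\gamma_k-\hat\gamma_k^{(i)})\le\sum_t|D_{it}||u_t|+\Big(\sum_t|D_{it}|\Big)^2.$$
The Efron–Stein inequality states that $\operatorname{var}U\le\sum_i\mathrm E(U-U^{(i)})_+^2$. Since $\|D_{it}\|_4\le\delta_4(t-i)\mathbf 1_{1\le t\le n}$, the inequalities of Hölder and Young give
$$\operatorname{var}U\le2\Delta_4^2\sum_{t=1}^n\|u_t\|_4^2+2n\Delta_4^4.\tag{2.8}$$

The signs $c_k$ are random, so we use a bound that holds for all choices of signs. Let $J$ be an interval of $l$ integers, and let $J^*$ extend it by $l$ on each side. By Parseval's identity,
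$$\Big(\sum_{t\in J}u_t^4\Big)^{1/2}\le\sum_{t\in J}u_t^2\le2l\max_\theta\Big|\sum_{t\in J^*}x_te^{\mathrm it\theta}\Big|^2.$$
Cover $\{1,\ldots,n\}$ by $\lceil n/l\rceil$ such intervals. By (2.5), $\sum_{t=1}^n\mathrm Eu_t^4\le C\Delta_4^4nl^3\log^2(2l)$. Schwarz's inequality now gives $\sum_{t=1}^n\|u_t\|_4^2\le C\Delta_4^2nl^{3/2}\log(2l)$. Insert this in (2.8) and divide by $nl^2$. ∎

Let $\zeta_k=\sqrt n(\hat\gamma_k-\gamma_k)$. For a deterministic sequence $b=(b_k)$, define
$$\Lambda_l(b)=\frac1l\sum_{k=1}^l\{|\zeta_k+b_k|-\mathrm E|\tau Z+b_k|\},\qquad\lambda_n(j)=\sup_b\mathrm E\max_{j\le l\le N}|\Lambda_l(b)|.$$

**Lemma 2.** *We have $\sup_n\lambda_n(1)<\infty$ and $\lim_{j\to\infty}\limsup_n\lambda_n(j)=0$.*

**Proof.** For $k\le N$ we have $|\mathrm E\zeta_k|\le|\gamma_k|$, and $\|\zeta_k\|_2=O(1)$ by (2.4). Let $\Lambda_l^\circ=\Lambda_l(b)-\mathrm E\Lambda_l(b)$. By Lemma 1, $\mathrm E(\Lambda^\circ_{h^4})^2=O(h^{-2}\log(2h))$. The range $h^4\le l<(h+1)^4$ adds $O(h^3)$ centered summands, each bounded in $\mathcal L^2$. On that range, $|\Lambda_l^\circ|$ therefore exceeds $|\Lambda_{h^4}^\circ|$ by at most a single variable of $\mathcal L^2$ norm $O(1/h)$. Hence, uniformly in $n$ and $b$,
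$$\mathrm E\max_{j\le l\le N}(\Lambda_l^\circ)^2=O\Big(\sum_{h\ge\lfloor j^{1/4}\rfloor}h^{-2}\log(2h)\Big).$$

Next, $|\mathrm E\Lambda_l(b)|$ is at most the average over $k\le l$ of the Wasserstein-1 distances between $\zeta_k$ and $\tau Z$. As the second moments are bounded, it suffices to prove that $\zeta_k\Rightarrow\tau Z$ whenever $k\to\infty$ with $k\le N$. This is known (Wu (2009)), and the argument is short.

By (2.4) and (d), we may take $X$ simple. For $k\ge2q$ the products $X_tX_{t+k}$ are bounded, and their covariance at lag $h$ is $\gamma_h^2$. Each shares innovations with at most $6q$ others. A sum of at most $n$ uniformly bounded variables, with a dependency graph of bounded degree and variance of order $n$, is asymptotically normal (Janson (1988)). The claim follows. ∎

The first and last $N$ rows of $\Sigma_n$ contain lags that occur in no other row. They contribute the edge term
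$$e_n=\sum_{k=n-N}^{n-1}|\gamma_k|.$$
If $\gamma_k=O(1/k)$, then $e_n=O(n^{-1/2})$. In general $\sum_{K\le n<2K}e_n=o(\sqrt K)$, so $e_n\le n^{-1/2}$ for all $n$ outside a set of density zero.

**Theorem 1.** *Assume (2.2). For every $\epsilon>0$,*
$$L_1(\hat l_1)\le(1+\epsilon)\min_{0\le l<n}L_1(l)+e_n+O_p(n^{-1/2}).\tag{2.9}$$
*If infinitely many $\gamma_k$ are nonzero then, along any sequence of $n$ on which $e_n=O(n^{-1/2})$,*
$$\frac{L_1(\hat l_1)}{\min_{0\le l<n}L_1(l)}\to1\quad\text{and}\quad\frac{L_1(\hat l_1)}{\min_{0\le l<n}\mathrm EL_1(l)}\to1\quad\text{in probability.}\tag{2.10}$$

**Proof.** Call an array $(\eta_l)_{1\le l\le N}$ *negligible* if $\max_l|\eta_l|=O_p(1)$ and, for each $\epsilon>0$,
$$\lim_{j\to\infty}\limsup_n\mathrm P\Big(\max_{j\le l\le N}|\eta_l|>\epsilon\Big)=0.$$
Since $\sum_{|k|\le N}\mathrm E(\hat\gamma_k-\gamma_k)^2=O(N/n)$, we have $\hat\tau\to\tau>0$ in probability.

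Let $G_l$ be the empirical distribution of $\sqrt n\gamma_k/\hat\tau$, $1\le k\le l$, and let $b_k^a=\sqrt n\gamma_k-a$. A change of scale gives
$$\hat\tau\mathcal D_l(G_l)\le\pi|\hat\tau-\tau|+\max(\hat\tau,\hat\tau^{-1})\int|\Lambda_l(b^a)|\frac{da}{1+a^2}.$$
By Lemma 2 and Fubini's theorem, $\mathcal D_l(G_l)$ is negligible.

The function $u_l(a)=\int|x-a|\,d(\hat G_l-G_l)(x)$ is bounded and 2-Lipschitz. If $\varphi$ is the standard normal density, the definition of $\hat G_l$ gives
$$\int|u_l*\varphi(a)|\frac{da}{1+a^2}\le2\mathcal D_l(G_l)+\frac1n.$$
Given $\epsilon>0$, choose an even function $\psi$ with $\int\psi=1$ whose Fourier transform is smooth and compactly supported. Rescale it so that $2\int|a\psi(a)|\,da\le\epsilon$. Then $\psi=\varphi*\chi$ for a Schwartz function $\chi$, and $|\chi(a)|\le C_\epsilon/(1+a^2)$. Thus
$$|u_l(0)|\le\epsilon+|u_l*\varphi*\chi(0)|\le\epsilon+C_\epsilon\{2\mathcal D_l(G_l)+1/n\}.$$
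It follows that $u_l(0)$ is negligible. By Lemma 2 with $b=0$, so is
$$\eta_l=|u_l(0)|+\Big|\frac1{l\hat\tau}\sum_{k=1}^l|\zeta_k|-\sqrt{2/\pi}\Big|.$$

For $0\le l\le N$ let $A(l)=\sum_{k=1}^l|\hat\gamma_k-\gamma_k|+\sum_{k=l+1}^N|\gamma_k|$, and put $\eta_0=0$. By construction,
$$\big|\hat\tau n^{-1/2}\hat C_1(l)-\{A(l)-A(0)\}\big|\le\hat\tau n^{-1/2}l\eta_l.$$
Suppose that $\max_{l\ge j}\eta_l\le\epsilon\le1/4$. For $l\ge j$ we then have $A(l)\ge\hat\tau n^{-1/2}l/2$, so the right side is at most $2\epsilon A(l)$. For $l<j$ it is at most $j\hat\tau n^{-1/2}\max_l\eta_l$. As $\hat l_1$ minimizes $\hat C_1$,
$$(1-2\epsilon)A(\hat l_1)\le(1+2\epsilon)\min_{l\le N}A(l)+2j\hat\tau n^{-1/2}\max_l\eta_l.\tag{2.11}$$
The limiting probability that the supposition fails can be made arbitrarily small by taking $j$ large.

We now pass from $A$ to $L_1$. For $l\le N$ and $N<i\le n-N$, the $i$th absolute row sum of $\hat\Sigma_{n,l}-\Sigma_n$ equals $|\hat\gamma_0-\gamma_0|+2A(l)$ plus a nonrandom term that does not involve $l$. Let $T_n\ge0$ be the largest of these terms. The sum of any other row exceeds that of row $N+1$ by at most $e_n$. So
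$$0\le L_1(l)-\{|\hat\gamma_0-\gamma_0|+2A(l)+T_n\}\le e_n,\qquad l\le N.\tag{2.12}$$
For $l>N$ we have $L_1(l)\ge2A(N)$, and $A(N)\to\tau\sqrt{2/\pi}$ in $\mathcal L^1$. On the other hand, $\mathrm EL_1(\lfloor n^{1/4}\rfloor)\to0$. Bands $l>N$ can therefore be ignored in both minima, and (2.9) follows from (2.11) and (2.12).

Finally, let $\bar A(l)=l\tau\{2/(\pi n)\}^{1/2}+\sum_{k=l+1}^N|\gamma_k|$, so that $A(l)-\bar A(l)=l\Lambda_l(0)/\sqrt n$. If infinitely many $\gamma_k$ are nonzero, then $\sqrt n\min_l\bar A(l)\to\infty$. Lemma 2 then gives $\mathrm E\max_l|A(l)/\bar A(l)-1|\to0$. By (2.12), both denominators in (2.10) are asymptotic to $2\min_l\bar A(l)+T_n$, which dominates $n^{-1/2}$. Now apply (2.9). ∎

When only finitely many $\gamma_k$ are nonzero, (2.9) gives the parametric rate $L_1(\hat l_1)=O_p(n^{-1/2})$.

### 2.2. The operator norm

From here on $m$ ranges over $2,4,8,\ldots$. Let $M$ be the largest such number not exceeding $\max\{\sqrt n,\,n/\log^8n\}$, and let $\bar l$ be the smallest such number with $\bar l\ge l$. Define the $n\times n$ matrices
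$$B_m=\big((1-|i-j|/m)_+\big),\qquad V_m=2B_{2m}-B_m.$$
The matrix $B_m$ is nonnegative definite with unit diagonal. Hence the entrywise product satisfies $\rho(B_m\circ H)\le\rho(H)$, and $\rho(V_m\circ H)\le3\rho(H)$, for every $H$. The entries of $V_m$ equal one for $|i-j|\le m$. Put
$$\sigma_m=\Big(\frac{4m\log m}{3n}\Big)^{1/2},\qquad t_m=\sigma_m\,\rho(\hat\Sigma_{n,\lfloor n^{1/4}\rfloor}).$$
Let $\hat l_2$ minimize, over $0\le l\le M$, the criterion
$$\hat C_2(l)=\max\Big[2t_{\bar l},\ \max_{\bar l\le m\le M}\{\rho(\hat\Sigma_{n,l}-V_m\circ\hat\Sigma_n)-4t_m\}\Big].\tag{2.13}$$

Comparison of estimates across scales is Lepski's principle; see Goldenshluger and Lepski (2011). The work lies in showing, under (2.2) alone, that $t_m$ describes the stochastic error from above and below at all scales at once. This takes three lemmas.

**Lemma 3.** *Let $\Delta_4\le1$. For integer intervals $J_m$ with $|J_m|\le m$, put $S_m^*=m^{-1/2}\max_\theta|\sum_{t\in J_m}X_te^{\mathrm it\theta}|$. There is an absolute constant $c_0$ such that*
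$$\sum_m\mathrm E(S_m^*-c_0\log m)_+^4\le C.$$

**Proof.** Arrange the nonzero $\delta_4(k)$ as $\delta_1^*\ge\delta_2^*\ge\cdots$, padding with zeros if there are finitely many. Let $K_j$ consist of the lags of the nonzero values among the first $2^j$. Put $X_t^{[j]}=\mathrm E(X_t\mid\varepsilon_{t-k},\,k\in K_j)$ and $X_t^{[-1]}=0$. Revealing the other innovations one at a time, we get from Burkholder's inequality that
$$\|X_0-X_0^{[j]}\|_4\le C\Big\{\sum_{k\notin K_j}\delta_4(k)^2\Big\}^{1/2}\le C\sum_{h\ge j}2^{h/2}\delta_{2^h}^*.$$
Consequently
$$\sum_{j\ge0}2^{j/2}\|X_0^{[j]}-X_0^{[j-1]}\|_4\le1+C\sum_{h\ge0}2^h\delta^*_{2^h}\le C.$$

Call a centered stationary process an *atom* if it is a function of the innovations at $q$ or fewer fixed lags and has $\mathcal L^4$ norm at most $q^{-1/2}$. We have written $X$ as a combination of atoms, with nonnegative coefficients whose sum is at most $C$. Since $S_m^*$ is a seminorm of the sample path, Minkowski's inequality reduces the lemma to the case of an atom. We prove that case with $c_0=10$.

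For $m\le q$ we have $\mathrm E(S_m^*)^4\le(m/q)^2$, and these terms have a bounded sum. For $m>q$, put $r=m/q$ and $Y_t=qX_t/\sqrt m$, so that $\mathrm EY_t^4\le r^{-2}$. Let $Y_t'=Y_t\mathbf 1_{|Y_t|\le e}$, and define
$$S'=\max_\theta\Big|\frac1q\sum_{t\in J_m}(Y_t'-\mathrm EY_t')e^{\mathrm it\theta}\Big|,\qquad H=\frac1q\sum_{t\in J_m}|Y_t|\mathbf 1_{|Y_t|>e}.$$
Then $S_m^*\le S'+H+\mathrm EH$ and $\mathrm EH\le1$. For real $|a_t|\le1$, (2.6) gives
$$\mathrm E\exp\Big\{\frac1q\sum_ta_t(Y_t'-\mathrm EY_t')\Big\}\le\exp(Cr\,\mathrm EY_0^2)\le C.$$
Apply this to real and imaginary parts on a grid of $8m$ points. We get $\mathrm Ee^{S'/4}\le Cm$, and hence $\mathrm E(S'-8\log m)_+^4\le C/m$.

The $q$ largest terms of $H$ contribute at most $(q^{-1}\sum_tY_t^4)^{1/4}$. Suppose that $H$ has $\nu q$ nonzero terms with $\nu>1$, and let $y$ be the $q$th largest $|Y_t|$. The remaining terms contribute at most
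$$(\nu-1)y\le e^{\nu-1}y\le\Pi:=\prod_{t\in J_m}\max(1,|Y_t|)^{1/q},$$
and in this case $\Pi\ge e$. So in all cases $H^4\le8q^{-1}\sum_tY_t^4+16(\Pi^4-1)$. By (2.6), $\mathrm E\Pi^4\le(1+r^{-2})^r\le1+2/r$. Thus $\mathrm EH^4\le40q/m$. Summing over dyadic $m>q$ completes the proof. ∎

For $m\le2M$ and $-m<s<n$, let $J_s=\{s+1,\ldots,s+m\}\cap\{1,\ldots,n\}$, and define
$$S_s^X(\theta)=\frac1{\sqrt m}\sum_{t\in J_s}X_te^{\mathrm it\theta},\qquad Q_m^{X,Y}(\theta)=\operatorname{Re}\sum_sS_s^X(\theta)\overline{S_s^Y(\theta)}.$$
Note that $n^{-1}Q_m^{X,X}(\theta)=\sum_k(1-|k|/m)_+\hat\gamma_ke^{\mathrm ik\theta}$.

**Lemma 4.** *For all $x>0$,*
$$\mathrm P\Big(\max_{m\le2M}\max_\theta\frac{|Q_m^{X,Y}(\theta)-\mathrm EQ_m^{X,Y}(\theta)|}{\sqrt{nm\log m}}>x\Big)\le\frac{C\Delta_4(X)\Delta_4(Y)}x.$$

**Proof.** By scaling, assume that $\Delta_4(X)=\Delta_4(Y)=1/2$. We may then assume $x\ge16$. Let $\delta$ be the sum of the two dependence measures of order four, and write $Q=Q_m^{X,Y}$. Define
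$$D_{it}=|X_t-X_t^{(i)}|+|Y_t-Y_t^{(i)}|,\qquad R_{it}=D_{it}/\delta(t-i),\qquad z_s=|S_s^X|+|S_s^Y|,$$
with $0/0=0$, so that $\mathrm ER_{it}^4\le1$. The weights $w_{its}=\delta(t-i)\mathbf 1_{t\in J_s}/m$ sum to at most one for fixed $i$, to at most one for fixed $s$, and to $n$ in all. We have
$$|Q-Q^{(i)}|\le\sqrt m\sum_{t,s}w_{its}R_{it}(z_s+z_s^{(i)}).$$
By Jensen's inequality and the identity $\mathrm E_i(z_s^{(i)})^4=\mathrm E_{i-1}z_s^4$,
$$v_m(\theta):=\sum_i\{(\mathcal P_iQ)^2+\mathrm E_{i-1}(\mathcal P_iQ)^2\}\le Cm\sum_{i,t,s}w_{its}(\mathrm E_i+\mathrm E_{i-1})(R_{it}^4+z_s^4).\tag{2.14}$$

Let $\Theta_m$ be a grid of $8m$ points. We claim that
$$\mathrm E\max_{m\le2M}\max_{\theta\in\Theta_m}v_m(\theta)/m\le Cn.\tag{2.15}$$
In the last sum in (2.14), the part containing $R_{it}$ depends on neither $m$ nor $\theta$, and has mean at most $2n$. For the rest, put $T=2c_0\log m$ and use
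$$z_s^4\le8\Big(\max_\theta z_s-T\Big)_+^4+8(z_s\wedge T)^4.$$
By Lemma 3, the contribution of the first term has mean at most $Cn$, even after summation over $m$. It remains to bound
$$\Gamma_m(\theta)=\sum_{i,t,s}w_{its}(\mathrm E_i+\mathrm E_{i-1})(z_s\wedge T)^4.$$
By (2.3), $\mathrm Ez_s(\theta)^4\le C$, so $\mathrm E\Gamma_m(\theta)\le Cn$. Since $\mathcal P_j\mathrm E_i$ is either $\mathcal P_j$ or zero,
$$|\mathcal P_j\Gamma_m(\theta)|\le8T^3\sum_s\mathrm E_j|z_s-z_s^{(j)}|\le8T^3\sqrt m\sum_{t=1}^n\mathrm E_jD_{jt}.$$
Now (2.3) gives $\mathrm E\max_{\Theta_m}|\Gamma_m-\mathrm E\Gamma_m|\le C(\log m)^{7/2}\sqrt{nm}$. These bounds sum to at most $Cn$ over $m\le2M$, which proves (2.15).

Theorem 2.1 of Bercu and Touati (2008), applied to the martingale with differences $\mathcal P_iQ$, states that
$$\mathrm P(|Q-\mathrm EQ|\ge y,\ v_m\le v)\le2e^{-y^2/(2v)}.$$
Take $v=xnm$ and $y=(x/2)\sqrt{nm\log m}$. By (a) and (2.15), the probability in the lemma is at most $C/x+\sum_m16m^{1-x/8}\le C/x$. ∎

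The constant in the next lemma is known from the limit theory for maximal deviations of spectral estimates (Woodroofe and Van Ness (1967), Liu and Wu (2010)). Those results treat one bandwidth sequence under stronger conditions.

**Lemma 5.** *For every $\epsilon>0$,*
$$\lim_{j\to\infty}\limsup_n\mathrm P\Big(\max_{j\le m\le2M}\Big|\frac{\rho\{B_m\circ(\hat\Sigma_n-\Sigma_n)\}}{\sigma_m}-F\Big|>\epsilon\Big)=0.$$

**Proof.** The matrix $B_m\circ(\mathrm E\hat\Sigma_n-\Sigma_n)$ has norm $O(m/n)=o(\sigma_m)$. The Toeplitz matrix $B_m\circ(\hat\Sigma_n-\mathrm E\hat\Sigma_n)$ has symbol $P=(Q_m^{X,X}-\mathrm EQ_m^{X,X})/n$, so its norm is at most $\max|P|$. Its quadratic form at the vector $n^{-1/2}(e^{\mathrm it\theta})_{t\le n}$ equals $P-(m/n)(P-P_m)$, where $P_m$ is the $m$th Fejér mean of $P$. Its norm is thus at least $(1-2m/n)\max|P|$. So it suffices to study $\max|P|$.

Since $Q_m^{X,X}-Q_m^{Y,Y}=Q_m^{X-Y,X+Y}$, Lemma 4 and (d) allow us to take $X$ simple. Constants may now depend on $X$, and we take $m\ge q$. Let $I_s=|S_s^X|^2$. By (2.6) and Hoeffding's lemma, $\mathrm Ee^{cI_s}\le C$ for some $c>0$.

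Fix a large integer $K$. Divide the indices $0\le s\le n-m$ into $\nu=\lfloor(n-m)/\{(K+2)m\}\rfloor$ runs of length $Km$, separated by gaps of length $2m$. For large $n$, the set $\mathcal S$ of all indices outside the runs has at most $3n/K$ elements. Each innovation enters at most $2m$ of the $I_s$. So for small $|u|$, (2.6) gives
$$\log\mathrm E\exp\Big\{\frac u{2m}\sum_{s\in\mathcal S}(I_s-\mathrm EI_s)\Big\}\le\frac{Cu^2n}{Km}.$$
Take $u=\pm(Km\log m/n)^{1/2}$ and use a grid of $8m$ points. Outside an event of probability $O(1/m)$, the indices in $\mathcal S$ contribute at most $CK^{-1/2}\sigma_m$ to $\max|P|$, where $C$ does not depend on $K$.

Let $W_h(\theta)$ be the sum of $(I_s-\mathrm EI_s)/m$ over the $h$th run. These processes are iid. For fixed $K$ they have an exponential moment bounded uniformly in $m$ and $\theta$. The covariances and fourth cumulants of $X$ have finite support, so
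$$\operatorname{cov}\{I_s(\theta),I_{s'}(\theta')\}=f(\theta)^2\sum_\pm\Big|\frac1m\sum_{t\in J_s\cap J_{s'}}e^{\mathrm it(\theta\pm\theta')}\Big|^2+O(1/m).\tag{2.16}$$
Put $\kappa=\int_0^K\int_0^K(1-|x-y|)_+^2\,dx\,dy=2K/3-1/6$. As $m\to\infty$, (2.16) gives $\operatorname{var}W_1(\theta)=\kappa f(\theta)^2+o(1)$ uniformly on $|\sin\theta|\ge m^{-2/3}$. Elsewhere the variance is at most $2\kappa F^2+o(1)$.

Let $W=\nu^{-1/2}\sum_hW_h$ and $y_m=F\sqrt{2\kappa\log m}$, and note that $\nu$ is at least of order $\log^8n$. For large $m$, Bernstein's exponential inequality bounds $\mathrm P\{|W(\theta)|>(1+\epsilon)y_m\}$ by $2m^{-1-\epsilon}$ in the first region and by $2m^{-1/2}$ in the second. A grid of $Km$ points has $O(m^{1/3})$ points in the second region. Hence
$$\mathrm P\Big\{\max|W|>\frac{1+\epsilon}{1-\pi/K}\,y_m\Big\}=O(m^{-\epsilon}+m^{-1/6}).\tag{2.17}$$

For the lower bound, choose a closed subinterval of $(0,\pi)$ on which $f\ge(1-\epsilon)F$. Take $p\asymp m^{1-\epsilon}$ equally spaced frequencies in it. By (2.16), the covariances of $W$ at distinct chosen frequencies tend to zero uniformly. By the Sudakov–Fernique inequality, a centered Gaussian vector with the same covariance matrix has expected maximum at least $(1-2\epsilon)y_m$ for large $m$. By Gaussian concentration, its maximum is below $(1-3\epsilon)y_m$ with probability at most $m^{-\epsilon^2/2}$.

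We transfer this to $W$ by Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It applies to $\nu$ iid centered vectors in $\mathbb R^p$ whose coordinates have variances bounded below and a bounded exponential moment. It states that the normal approximation to their normalized sum has error $O[\{\log^7(p\nu)/\nu\}^{1/6}]$, uniformly over rectangles. Therefore
$$\mathrm P\{\max|W|<(1-3\epsilon)y_m\}\le m^{-\epsilon^2/2}+O\{(m\log^7n/n)^{1/6}\}.\tag{2.18}$$

Sum the exceptional probabilities, including (2.17) and (2.18), over dyadic $m\in[j,2M]$. The sum vanishes as $n\to\infty$ and then $j\to\infty$. The runs contribute $m\sqrt\nu\,W/n$ to $P$, and uniformly in $m\le2M$,
$$\frac{m\sqrt\nu\,y_m}{n\sigma_m}\to F\Big\{\frac{3\kappa}{2(K+2)}\Big\}^{1/2}.$$
The limit tends to $F$ as $K\to\infty$. Taking $K$ large and $\epsilon$ small proves the lemma. ∎

**Theorem 2.** *Assume (2.2). Then*
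$$L_2(\hat l_2)\le19\min_{0\le l\le M}L_2(l)+O_p(n^{-1/2}).\tag{2.19}$$
*If $\sum_{k>l}|\gamma_k|=o\{(\log l)^{-7/2}\}$, the minimum may be taken over all $0\le l<n$.*

**Proof.** Since $L_2(\lfloor n^{1/4}\rfloor)\to0$ in probability and $\rho(\Sigma_n)\to F$, the ratio $t_m/\sigma_m$ tends to $F$ in probability. For $m\le l$ we have $B_m\circ\hat\Sigma_{n,l}=B_m\circ\hat\Sigma_n$, and hence
$$L_2(l)\ge\rho\{B_m\circ(\hat\Sigma_n-\Sigma_n)\}.\tag{2.20}$$

We claim that there is a nonnegative $\eta=O_p(n^{-1/2})$ such that, for all $m,l\le M$,
$$\rho\{V_m\circ(\hat\Sigma_n-\Sigma_n)\}\le4t_m+\eta,\qquad2t_{\bar l}\le3L_2(l)+\eta.\tag{2.21}$$
Note that $\sigma_{2m}/\sigma_m\to\sqrt2$. For indices beyond a large fixed $j$, Lemma 5 gives both inequalities with $\eta=0$, outside an event of small probability. The first uses $2\sqrt2+1<4$. The second uses (2.20) with $m=\bar l/2$, together with $3/\sqrt2>2$. For the finitely many smaller indices, the left sides are $O_p(n^{-1/2})$ by (2.4). This proves the claim.

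For $m\ge l$,
$$\hat\Sigma_{n,l}-V_m\circ\hat\Sigma_n=V_m\circ(\hat\Sigma_{n,l}-\Sigma_n)-V_m\circ(\hat\Sigma_n-\Sigma_n).$$
By (2.21), therefore, $\hat C_2(l)\le3L_2(l)+\eta$ for every $l\le M$.

Fix such an $l$, and let $m$ be the smallest dyadic number that is at least $\max(l,\hat l_2,2)$. Since $\hat C_2(\hat l_2)\le\hat C_2(l)$, we have $2t_m\le\hat C_2(l)$. Comparing both estimates with $V_m\circ\hat\Sigma_n$ gives
$$\rho(\hat\Sigma_{n,\hat l_2}-\hat\Sigma_{n,l})\le\hat C_2(\hat l_2)+\hat C_2(l)+8t_m\le6\hat C_2(l).$$
Thus $L_2(\hat l_2)\le19L_2(l)+6\eta$, which is (2.19).

Under the additional condition, $L_2(\lfloor n^{1/4}\rfloor)=o_p(\sigma_M)$, because $\sigma_M\asymp(\log n)^{-7/2}$. By (2.20) and Lemma 5, $\min_{l>M}L_2(l)\ge F\sigma_M/2$ with probability tending to one. So the overall minimum is attained at some $l\le M$ with probability tending to one. ∎

## 3. Selected Bands and the Finite Predictor Coefficients

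The best linear predictor of $X_{n+1}$ from the sample has coefficients $\mathbf a_n=\Sigma_n^{-1}\boldsymbol\gamma_n$, where $\boldsymbol\gamma_n=(\gamma_1,\ldots,\gamma_n)'$. Let $\tilde{\boldsymbol\gamma}_n$ have entries $\hat\gamma_k\mathbf 1_{k\le\hat l_2}$, and put $\hat{\mathbf a}_n=\hat\Sigma_{n,\hat l_2}^{-1}\tilde{\boldsymbol\gamma}_n$. Wu and Pourahmadi (2009) bounded the errors of the inverse and of the coefficients for deterministic bands. Theorem 2 gives data-driven versions at the oracle rate.

**Corollary 1.** *Assume (2.2) and $\min f>0$, and let $r_n=\min_{l\le M}L_2(l)+n^{-1/2}$. Then $\hat\Sigma_{n,\hat l_2}$ is positive definite with probability tending to one, and*
$$\rho(\hat\Sigma_{n,\hat l_2}^{-1}-\Sigma_n^{-1})=O_p(r_n),\qquad|\hat{\mathbf a}_n-\mathbf a_n|=O_p(r_n+|\gamma_n|).$$

**Proof.** By Theorem 2, $L_2(\hat l_2)=O_p(r_n)=o_p(1)$. The eigenvalues of $\Sigma_n$ are at least $\min f$, so those of $\hat\Sigma_{n,\hat l_2}$ exceed $\frac12\min f$ with probability tending to one. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives the first bound.

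The first column of $\hat\Sigma_{n,\hat l_2}-\Sigma_n$ shows that $|\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n|\le L_2(\hat l_2)+|\gamma_n|$. Since $|\boldsymbol\gamma_n|\le\tau$, the second bound follows from
$$\hat{\mathbf a}_n-\mathbf a_n=\hat\Sigma_{n,\hat l_2}^{-1}(\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n)+(\hat\Sigma_{n,\hat l_2}^{-1}-\Sigma_n^{-1})\boldsymbol\gamma_n.\qquad∎$$

## 4. The Limits of Band Selection

In this section $\check\Sigma_n$ is an arbitrary sequence of estimators, banded or not. Each counterexample is a single process that does not change with $n$. We obtain it from the following version of Le Cam's two-point argument.

**Lemma 6.** *Consider processes indexed measurably by $\omega\in\{0,1\}^{\mathbb N}$, and sample sizes $n_j\to\infty$. Suppose that changing $\omega_j$ alters the law of $(X_1,\ldots,X_{n_j})$ by $o(1)$ in total variation, uniformly in $\omega$. Suppose also that, for large $j$, it alters $\Sigma_{n_j}$ by at least $a_j(0)+a_j(1)$ in operator norm. Then, for some $\omega$,*
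$$\limsup_j\mathrm P_\omega\{\rho(\check\Sigma_{n_j}-\Sigma_{n_j})\ge a_j(\omega_j)\}\ge1/2.$$

**Proof.** Call the displayed probability $\pi_j(\omega)$. If $\omega$ and $\omega'$ differ only in coordinate $j$, the triangle inequality gives $\pi_j(\omega)+\pi_j(\omega')\ge1-o(1)$. Integrate with respect to fair coin tossing. By Fatou's lemma, $\limsup_j\pi_j$ has mean at least $1/2$. ∎

Both constructions use $\Phi_q(\theta)=q^{-2}|\sum_{t=1}^qe^{\mathrm it\theta}|^2$. Its Fourier coefficients are $q^{-1}(1-|k|/q)_+$, and they sum to one. Testing with a constant vector shows that its $n\times n$ Toeplitz matrix has norm at least $1-q/n$.

We also use a consequence of the Wiener–Lévy theorem. Any strictly positive symbol with summable Fourier coefficients belongs to a one-sided Gaussian moving average with summable coefficients. Such a process satisfies (2.2).

### 4.1. Moment order below four

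**Theorem 3.** *Let $2<\alpha<4$. There is $c>0$ with the following property. For any estimators $\check\Sigma_n$, some process (2.1) with $\Delta_\alpha<\infty$ and $1/2\le f\le1$ satisfies*
$$\limsup_n\mathrm P\Big[\rho(\check\Sigma_n-\Sigma_n)\ge n^c\Big\{\min_{l\le N}L_1(l)+n^{-1/2}\Big\}\Big]\ge\frac12.$$

For symmetric matrices $\rho\le\|\cdot\|_{(1,1)}$, so the theorem applies to both losses in (1.2).

**Proof.** We take a Gaussian process whose spectrum has narrow dips, and fill some of the dips with bursts too rare to be observed.

Choose $\beta>0$ so small that
$$\beta-\tfrac14+(1+\beta)\big(\tfrac12-\tfrac1\alpha\big)<0.\tag{4.1}$$
For sample sizes $n_j$ to be chosen, put $q_j=\lfloor n_j^\beta\rfloor$, $d_j=q_j^2/\sqrt{n_j}$ and $p_j=1/(n_jq_j)$. Let $\xi_{jt}$ be independent, equal to $\pm1$ with probability $p_j/2$ each, and zero otherwise. The process
$$H_t^j=(d_j/p_j)^{1/2}q_j^{-1}\sum_{k=0}^{q_j-1}\xi_{j,t-k}$$
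has symbol $d_j\Phi_{q_j}$. Moreover $\Delta_\alpha(H^j)\le2d_j^{1/2}p_j^{1/\alpha-1/2}$, which by (4.1) is at most twice a negative power of $n_j$.

Let $n_j$ grow so fast that $\sum_j\Delta_\alpha(H^j)<\infty$, $\sum_jd_j\le1/2$, $\sum_j1/q_j<\infty$, and
$$\sum_{i>j}d_i\le\frac1{n_j},\qquad q_{j-1}+\sum_{i<j}\Delta_4(H^i)\le\log n_j.$$
Let $H^0$ be an independent Gaussian moving average with symbol $1-\sum_jd_j\Phi_{q_j}$. Put $X=H^0+\sum_{j\ge1}\omega_jH^j$. Then $\Delta_\alpha<\infty$, and
$$f=1-\sum_j(1-\omega_j)d_j\Phi_{q_j}\in[1/2,1].$$

Let $n=n_j$. Some $H^i$ with $i\ge j$ is nonzero during the sample with probability at most $2\sum_{i\ge j}1/q_i$, which tends to zero. Outside this event the sample coincides with that of
$$X'=H^0+\sum_{1\le i<j}\omega_iH^i,$$
which does not involve $\omega_j$. Changing $\omega_j$ alters $\Sigma_n$ by at least $d_j(1-q_j/n)$. So Lemma 6 applies with $a_j(0)=a_j(1)=d_j/3$.

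It remains to bound the oracle loss. Since $\Delta_4(X')=O(\log n)$, (2.4) shows that the sample autocovariances of $X'$ at lags up to $q_j$ estimate its autocovariances $\gamma_k'$ with mean absolute error $O(n^{-1/2}\log^2n)$.

If $\omega_j=0$, then $\sum_k|\gamma_k-\gamma_k'|\le1/n$ and $\sum_{|k|>q_j}|\gamma_k|\le1/n$. In this case take $l=q_j$. If $\omega_j=1$, then $|\gamma_k-\gamma_k'|\le d_j/q_j+1/n$ and $\sum_{|k|>q_{j-1}}|\gamma_k|\le1/n$. In this case take $l=q_{j-1}\le\log n$. Either way,
$$L_1(l)+n^{-1/2}=O_p(q_jn^{-1/2}\log^2n)=O_p(d_jq_j^{-1}\log^2n).$$
The theorem follows with $c=\beta/2$. ∎

### 4.2. The constant in the operator norm

**Theorem 4.** *Let $c<2$. For any estimators $\check\Sigma_n$ there is a Gaussian process satisfying (2.2), with $1/2\le f\le3/2$ and $\gamma_k=O(e^{-k})$, for which the inequality*
$$\rho(\check\Sigma_n-\Sigma_n)\le c\min_{l\le M}L_2(l)+O_p(n^{-1/2})$$
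*fails.*

**Proof.** Let $q_0=2$, $q_j=q_{j-1}^8$, $n_j=\lceil e^{4q_j}\rceil$ and $d_j=q_j^{1/4}/\sqrt{n_j}$. Consider the Gaussian processes with symbols
$$f(\theta)=1+\sum_{j\ge1}d_j\{\cos(q_{j-1}\theta)-2\omega_j\Phi_{q_j}(\theta)\}.$$
They have the stated properties. The terms with index below $j$ have degree less than $q_{j-1}$, and $\sum_{i>j}d_i=o(1/n_j)$.

Let $n=n_j$. Changing $\omega_j$ alters $\Sigma_n$ by a matrix of operator norm $\{2-o(1)\}d_j$ and of squared Frobenius norm at most $4nd_j^2/q_j=4q_j^{-1/2}$. The eigenvalues of $\Sigma_n$ lie in $[1/2,3/2]$, so the Kullback–Leibler divergence between the two laws is $O(q_j^{-1/2})$. Choose $\epsilon\in(0,1)$ with $2-2\epsilon>c$. By Pinsker's inequality, Lemma 6 applies with $a_j(0)=\epsilon d_j$ and $a_j(1)=(2-2\epsilon)d_j$.

By (2.4), the estimation errors at lags up to $q_{j-1}$ have total size $O_p(q_{j-1}/\sqrt n)=o_p(d_j)$. If $\omega_j=0$, it follows that $L_2(q_{j-1})=o_p(d_j)$.

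If $\omega_j=1$, take $l=q_{j-1}-1$. The coefficients of $\Phi_{q_j}$ inside this band sum to $o(1)$, so
$$L_2(l)\le d_j\max_\theta|\cos(q_{j-1}\theta)-2\Phi_{q_j}(\theta)|+o_p(d_j).$$
The maximum is at most $1+o(1)$. Indeed, $0\le\Phi_{q_j}\le1$, the cosine is $1-o(1)$ for $|\theta|\le q_j^{-1/2}$, and $\Phi_{q_j}=o(1)$ on the rest of $[-\pi,\pi]$.

For the $\omega$ supplied by Lemma 6, the difference $\rho(\check\Sigma_n-\Sigma_n)-c\min_lL_2(l)$ therefore exceeds a fixed positive multiple of $d_j$, with probability at least $1/2-o(1)$ along a subsequence. Since $\sqrt{n_j}\,d_j\to\infty$, the theorem follows. ∎

The best constant in (2.19) thus lies between 2 and 19. We have not determined it.
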